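# An Extragradient Viscosity Method for Quasimonotone Equilibrium Problems without Minty Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oyewole and Reich proved that a viscosity extragradient method converges for pseudomonotone equilibrium problems on Hadamard manifolds. We show that their method can diverge for quasimonotone problems, and we construct one that converges. The bifunction is assumed to be upper semicontinuous in its first argument, convex, lower semicontinuous and bounded above on bounded sets in its second, and of Lipschitz type on bounded sets. If the feasible set is bounded, our iterates converge to a solution in every Hadamard space, even when the Minty problem has no solution. If the feasible set is unbounded, one Minty solution suffices. For pseudomonotone problems the limit is the usual viscosity solution. On bounded sets, our inner procedure alone finds a point with gap at most $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ proximal steps. This bound needs no Minty solution and is independent of dimension and curvature.

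## 1. Introduction

Equilibrium problems go back to Ky Fan's minimax inequality. Since the work of Blum and Oettli [1], they have served as a common model for optimization problems, variational inequalities and games. Let $K$ be a nonempty, closed and convex subset of an Hadamard manifold, or more generally of an Hadamard space, and let $g:K\times K\to\mathbb R$ vanish on the diagonal. The problem is to

$$\text{find } x\in K \text{ such that } g(x,y)\ge 0\quad\forall\,y\in K. \tag{1}$$

We write $Sol(g,K)$ for its solution set. The set of *Minty solutions* is

$$Sol^*(g,K)=\{q\in K:\ g(x,q)\le0\ \ \forall\,x\in K\}.$$

Korpelevich's extragradient method [2] was adapted to (1) by Tran et al. [3], and Fan et al. [4] gave a self-adaptive version on Hadamard manifolds. Oyewole and Reich [5] combined it with inertia and with Moudafi's viscosity technique [6]. Their main result [5, Theorem 1] concerns a solvable pseudomonotone problem of Lipschitz type and a $\psi$-contraction $f$. It asserts convergence to the point $p=P_{Sol(g,K)}f(p)$, provided that the iterates satisfy

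$$\sup\{\psi(d(x_n,q))/d(x_n,q):\ q\in Sol(g,K),\ x_n\ne q\}<1. \tag{2}$$

Recent work in curved spaces relaxes the Lipschitz-type condition [7] or the convexity assumption [8], but retains monotonicity or pseudomonotonicity.

The next weaker notion is quasimonotonicity. In linear spaces, it has been handled by assuming that $Sol^*(g,K)\neq\emptyset$. Ye and He [9] and Dinh and Kim [10] obtained convergent projection methods from this assumption, without any monotonicity. Liu and Yang [11] proved weak convergence of extragradient-type methods for quasimonotone variational inequalities under the same assumption and a further restriction on the zeros of the operator. The $O(\varepsilon^{-2})$ complexity bounds of Dang and Lan [12] and Diakonikolas et al. [13] require a Minty solution and a weak Minty solution, respectively. These analyses all measure the distance from the iterates to such a point.

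A continuous quasimonotone variational inequality on a compact convex set need not have a Minty solution, however (see Konnov [14] and Aussel and Hadjisavvas [15]). Example 1 below has no weak Minty solution either. We therefore compare the iterates with one another instead of with a fixed reference point. Under assumptions (B1)–(B4) of Section 2, this gives the following improvements.

(i) Pseudomonotonicity in [5, Theorem 1] is replaced by quasimonotonicity. Our whole sequence converges to a solution if $K$ is bounded or $Sol^*(g,K)\ne\emptyset$ (Theorem 2). This includes every problem covered by [5, Theorem 1], with the same limit. A change of algorithm is necessary (Example 2).

(ii) For bounded $K$, the complexity $O(\varepsilon^{-2})$ known under the Minty condition holds without that condition, up to a logarithm (Theorem 1). We know of no earlier dimension-free polynomial bound for all Lipschitz quasimonotone variational inequalities on bounded sets, even in Euclidean space.

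(iii) If $K$ is bounded and $g$ is bounded above, the convergent method also has polynomial cost. For each $\delta>0$, there is a schedule of tolerances $\epsilon_n$ such that its $n$th iterate has accuracy $\epsilon_n$ and costs $O(\epsilon_n^{-2-\delta})$ convex subproblems (Theorem 3).

(iv) Condition (2), finite dimensionality and the smooth structure are not needed. As in [5], the Lipschitz-type constants need not be known.

Section 2 collects the preliminaries. Section 3 contains the method and its analysis. Applications are given in Section 4, two examples in Section 5, and concluding remarks in Section 6.

## 2. Preliminaries

An *Hadamard space* is a complete geodesic metric space $(M,d)$ in which

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y)$$

for all $x,y,z\in M$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $x$. Hilbert spaces and Hadamard manifolds are examples. On a manifold, this point is $\exp_x(t\exp_x^{-1}y)$.

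Throughout, $M$ is an Hadamard space, convexity means geodesic convexity, and convergence is in the metric. The closed ball $B[x,R]$ and the function $d(x,\cdot)$ are convex.

**Proposition 1** ([16, Chapter 2]). *Let $D\subset M$ be nonempty, closed and convex, and let $w\in M$.*

*(i) The nearest point projection $P_D$ is well defined and nonexpansive, and*

$$d^2(w,P_Dw)+d^2(P_Dw,v)\le d^2(w,v)\quad\forall\,v\in D. \tag{3}$$

*(ii) If $h:D\to\mathbb R$ is convex and lower semicontinuous and $\lambda>0$, then $h+\frac1{2\lambda}d^2(w,\cdot)$ has a unique minimizer $z$ on $D$, and*

$$2\lambda\,(h(v)-h(z))\ge d^2(w,z)+d^2(z,v)-d^2(w,v)\quad\forall\,v\in D. \tag{4}$$

A map $f:K\to K$ is a *$\psi$-contraction* if $d(f(x),f(y))\le\psi(d(x,y))$, where $\psi:[0,\infty)\to[0,\infty)$ is continuous and $\psi(s)<s$ for $s>0$. Such a self-map of a nonempty complete metric space has exactly one fixed point [17].

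The next lemma is the principle behind the shrinking projection method with viscosity (cf. Kimura and Nakajo [18]). The subdivision argument in its proof is also known (cf. [17,19]).

**Lemma 1.** *Let $K\supset K_1\supset K_2\supset\cdots$ be nonempty, closed and convex, and suppose that $\sup_n d(o,K_n)<\infty$ for some $o\in M$. Let $f:K\to K$ be a $\psi$-contraction, $v_1\in K$ and $v_{n+1}=P_{K_{n+1}}f(v_n)$. Then $K_\infty=\bigcap_nK_n$ is nonempty, and $\{v_n\}$ converges to the unique point $p$ with $p=P_{K_\infty}f(p)$.*

**Proof.** Fix $u\in M$ and put $u_n=P_{K_n}u$. The numbers $d(u,u_n)$ are nondecreasing and bounded. By (3),

$$d^2(u_n,u_m)\le d^2(u,u_m)-d^2(u,u_n)\qquad(m\ge n).$$

Thus $\{u_n\}$ converges. Its limit belongs to $K_\infty$, and it equals $P_{K_\infty}u$ because $d(u,u_n)\le d(u,K_\infty)$.

Let $p$ be the fixed point of the $\psi$-contraction $P_{K_\infty}f$. By the above, $b_n=d(P_{K_{n+1}}f(p),p)\to0$.

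Fix $\eta>0$ and let $\kappa=\max_{\eta/2\le s\le\eta}\psi(s)/s<1$. A geodesic of length at least $\eta$ can be divided into pieces with lengths in $[\eta/2,\eta]$. Hence $d(f(x),f(y))\le\kappa\,d(x,y)$ whenever $d(x,y)\ge\eta$. Since $f$ is also nonexpansive, for every $n$ we have

$$d(v_{n+1},p)\le d(f(v_n),f(p))+b_n\le\kappa\,d(v_n,p)+(1-\kappa)\eta+b_n.$$

Therefore $\limsup_nd(v_n,p)\le\eta$, and $\eta$ was arbitrary. □

The bifunction $g$ is *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$. It is *quasimonotone* if $g(x,y)>0$ implies $g(y,x)\le0$, that is, if

$$\min\{g(x,y),g(y,x)\}\le0\quad\forall\,x,y\in K.$$

A pseudomonotone bifunction is quasimonotone and satisfies $Sol(g,K)\subset Sol^*(g,K)$. Put

$$\Lambda(x,y,z)=g(x,z)-g(x,y)-g(y,z).$$

We make the following assumptions.

**(B1)** $g$ is quasimonotone and $g(x,x)=0$ for all $x\in K$.

**(B2)** $g(\cdot,y)$ is upper semicontinuous for each $y\in K$.

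**(B3)** For each $x\in K$, the function $g(x,\cdot)$ is convex, lower semicontinuous and bounded above on bounded subsets of $K$.

**(B4)** For each bounded $D\subset K$, there is $c>0$ such that $\Lambda(x,y,z)\le c\,[d^2(x,y)+d^2(y,z)]$ for all $x,y,z\in D$.

A real-valued convex function on a finite-dimensional Hadamard manifold is continuous. Hence assumptions (A1)–(A4) of [5] imply (B1)–(B4).

For $w\in C\subset K$, we define

$$\operatorname{Gap}_C(w)=\sup_{z\in C}\,(-g(w,z))\ge0.$$

The gap vanishes exactly when $w\in Sol(g,C)$. The following lemma is a quantitative form of a localization argument from [1].

**Lemma 2.** *Assume (B1) and (B3). Let $C\subset K$ be convex, let $\phi$ be a convex function on $C$ bounded above by $\Phi$, and let $C'=\{z\in C:\phi(z)\le s\}$, where $s>0$. Suppose that $w\in C'$, $a\in C$, $\phi(a)\le0$ and $g(w,a)\le\delta$, where $\delta\ge0$. Then*

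$$\operatorname{Gap}_C(w)\le\max\{1,\Phi/s\}\,(\operatorname{Gap}_{C'}(w)+\delta).$$

**Proof.** Let $t=1/\max\{1,\Phi/s\}$, $z\in C$ and $z_t=(1-t)a\oplus tz$. Then $\phi(z_t)\le t\Phi\le s$, so $z_t\in C'$. Consequently,

$$-\operatorname{Gap}_{C'}(w)\le g(w,z_t)\le\delta+t\,g(w,z).$$

Rearranging and taking the supremum over $z$ proves the claim. □

## 3. Main Result

In this section we assume (B1)–(B4), and we fix $\lambda_0>0$ and a $\psi$-contraction $f:K\to K$.

The method has two layers. The inner layer repeats the extragradient correction a logarithmic number of times. Approximating an implicit step in this way is familiar from Nemirovski's prox-method [20]. The step size is controlled through $\Lambda$, as in [4,5].

> **Procedure E: Repeated extragradient steps**
>
> **Initialization:** Take a bounded, closed and convex set $D\subset K$ and $w_0\in D$. Set $\lambda=\lambda_0$ and $k=1$.
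>
> **Step 1:** Put $m=\lceil4\log_2(k+1)\rceil$ and $y^0=w_{k-1}$. For $j=0,\dots,m$, compute
> $$y^{j+1}=\arg\min_{z\in D}\Big\{g(y^j,z)+\frac1{2\lambda}d^2(w_{k-1},z)\Big\}.$$
>
> **Step 2:** If
> $$4\lambda\,\Lambda(y^{j-1},y^j,y^{j+1})\le d^2(y^{j-1},y^j)+d^2(y^j,y^{j+1})\quad(j=1,\dots,m), \tag{5}$$
> set $w_k=y^m$, $\lambda_k=\lambda$ and $k:=k+1$. Otherwise, halve $\lambda$. Return to Step 1.

> **Algorithm 1: Extragradient viscosity method with relaxed cuts**
>
> **Initialization:** Choose $v_1\in K$ and $\{\epsilon_n\}\subset(0,1]$ with $\epsilon_n\to0$. Set $K_1=K$ and $n=1$.
>
> **Step 1:** Set $R=2^{-n}$ and $C=K_n$.
>
> **Step 2:** Run Procedure E on $D=K_n\cap B[v_n,2R]$ from $w_0=v_n$. Stop at the first $k\ge1$ for which at least one of the following holds:
>
> (a) $g(w_k,z)\ge-\epsilon_n$ for all $z\in K\cap B[w_k,1]$;
>
> (b) $g(w_k,z)>k^{-1/2}$ for all $z\in K_n\cap B[v_n,R]$.
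>
> **Step 3:** If (a) fails, replace $C$ by $\{z\in K_n:g(w_k,z)\le k^{-1/2}\}$, double $R$ and return to Step 2.
>
> **Step 4:** Set $x_n=w_k$, $K_{n+1}=C$ and $v_{n+1}=P_{K_{n+1}}f(v_n)$. Set $n:=n+1$ and return to Step 1.

**Remark 1.** Each of the tests (a) and (b) is a convex problem, and each iteration retains at most one new constraint. Cuts of the form $g(y,\cdot)\le0$ were used by Iusem and Sosa [21]. Without a Minty solution, such cuts may have empty intersection. Ours are made at points of the current set and at a positive level. The first feature keeps the sets nonempty, and the second prevents false solutions (Lemma 5).

**Lemma 3.** *In Procedure E, let $\Delta\ge\operatorname{diam}D$, let $c$ be a constant as in (B4) for $D$, and put $\underline\lambda=\min\{\lambda_0,1/(8c)\}$. Then $\lambda$ is halved at most $\log_2(\lambda_0/\underline\lambda)$ times, and $\lambda_k\ge\underline\lambda$. With $r_k=d(w_{k-1},w_k)$ and $e_k=3\Delta^2/(k+1)^2$, we have*

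$$2\lambda_k\,g(w_k,v)\ge r_k^2+d^2(w_k,v)-d^2(w_{k-1},v)-e_k\quad\forall\,v\in D. \tag{6}$$

**Proof.** Test (5) holds whenever $\lambda\le1/(4c)$. This proves the assertions about $\lambda$.

Consider the accepted pass at index $k$. Write $w=w_{k-1}$, $\lambda=\lambda_k$, $d_j=d(y^j,y^{j+1})$ and

$$E_j=d^2(w,y^j)-d^2(w,y^{j+1})-2\lambda\,g(y^j,y^{j+1}).$$

Inequality (4) for the minimizer $y^{j+1}$ reads

$$2\lambda\,g(y^j,v)\ge d^2(w,y^j)+d^2(y^{j+1},v)-d^2(w,v)-E_j. \tag{7}$$

Taking $v=y^j$ gives $d_j^2\le E_j$.

For $1\le j\le m$, apply (4) to the minimizer $y^j$ with $v=y^{j+1}$, and subtract $2\lambda g(y^j,y^{j+1})$ from both sides. Together with (5), this gives

$$E_j+d_j^2\le2\lambda\,\Lambda(y^{j-1},y^j,y^{j+1})\le\tfrac12(d_{j-1}^2+d_j^2).$$

Thus $d_j^2\le E_j\le\frac12d_{j-1}^2$, and so

$$d_m^2\le E_m\le2^{-m}\Delta^2\le\Delta^2/(k+1)^4.$$

Finally, $d^2(y^{m+1},v)\ge d^2(y^m,v)-2\Delta d_m$ and $E_m+2\Delta d_m\le e_k$. Hence (7) with $j=m$ yields (6). □

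The usual argument would now substitute a Minty solution for $v$ in (6). The next lemma takes the place of that step.

**Lemma 4.** *In the notation of Lemma 3, $\sum_{k\ge1}r_k^2\le5\Delta^2$.*

**Proof.** Put $a_{i,j}=d^2(w_i,w_j)$. For $i,j\ge1$, quasimonotonicity gives $g(w_i,w_j)\le0$ or $g(w_j,w_i)\le0$. By (6), at least one of the following inequalities holds:

$$r_i^2-e_i\le a_{i-1,j}-a_{i,j},\qquad r_j^2-e_j\le a_{i,j-1}-a_{i,j}. \tag{8}$$

Fix $N\geq1$ and construct a lattice path starting at $(N,N)$. From $(i,j)$, move to $(i-1,j)$ if the first inequality in (8) holds, and to $(i,j-1)$ otherwise. Stop as soon as one coordinate is zero.

Add the inequalities used along the path. Their right-hand sides telescope to $a_{0,l}-a_{N,N}$ for some $l$, and this is at most $\Delta^2$. The coordinate that reaches zero has passed through all of $N,\dots,1$. Hence every index $k\in\{1,\dots,N\}$ occurs on the left at least once and at most twice. Therefore

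$$\sum_{k=1}^Nr_k^2\le\Delta^2+2\sum_{k=1}^Ne_k.$$

Since $\sum_ke_k=3(\pi^2/6-1)\Delta^2\le2\Delta^2$, the result follows. □

**Theorem 1.** *Assume (B1), (B3) and (B4). Let Procedure E be run on a bounded, closed and convex set $D\subset K$, and let $\Delta$ and $\underline\lambda$ be as in Lemma 3. Then*

$$\sum_{k=1}^\infty\operatorname{Gap}_D(w_k)^2\le\frac{16\Delta^4}{\underline\lambda^2}. \tag{9}$$

*In particular, for $\varepsilon>0$ and $N=1+\lceil16\Delta^4/(\underline\lambda\varepsilon)^2\rceil$, some $k\le N$ satisfies $\operatorname{Gap}_D(w_k)\le\varepsilon$. Computing $w_1,\dots,w_N$ takes at most $(N+\log_2(\lambda_0/\underline\lambda))(4\log_2(N+1)+2)$ proximal steps.*

**Proof.** Lemmas 3 and 4 do not use (B2). Inserting $d(w_{k-1},v)\le r_k+d(w_k,v)$ into (6), we obtain

$$-\lambda_k\,g(w_k,v)\le r_k\,d(w_k,v)+e_k/2\quad\forall\,v\in D. \tag{10}$$

Thus $\underline\lambda\operatorname{Gap}_D(w_k)\le\Delta r_k+e_k/2$. By Lemma 4, the $\ell^2$-norm of the right-hand side is at most $(\sqrt5+1)\Delta^2\le4\Delta^2$. This proves (9). The count follows from Lemma 3, since each pass through Step 1 takes $m+1$ proximal steps. □

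We now turn to Algorithm 1. Quasimonotonicity enters a second time, to show that a relaxed cut creates no new solutions.

**Lemma 5.** *Let $C\subset K$ be bounded and convex, $y\in C$, $s>0$ and $C'=\{z\in C:g(y,z)\le s\}$. Then*

$$\operatorname{Gap}_C(w)\le\max\Big\{1,\ \frac1s\sup_{z\in C}g(y,z)\Big\}\operatorname{Gap}_{C'}(w)\quad\forall\,w\in C'.$$

**Proof.** If $g(y,w)\le0$, put $a=w$. Otherwise $g(w,y)\le0$, and we put $a=y$. In both cases, $g(y,a)\le0$ and $g(w,a)\le0$. Apply Lemma 2 with $\phi=g(y,\cdot)$ and $\delta=0$. □

**Lemma 6.** *Suppose that $K$ is bounded or $Sol^*(g,K)\ne\emptyset$. Then every iteration of Algorithm 1 terminates. The sets $K_n$ are nonempty, closed, convex and nested, and they contain $Sol^*(g,K)$. Moreover,*

$$d(x_n,v_n)\le\max\{2^{1-n},\ 4\,d(v_n,K_{n+1})\}. \tag{11}$$

**Proof.** We use induction on $n$. Note that $v_n\in K_n$. Every set $C$ formed in Step 3 is a closed and convex subset of $K_n$ containing $w_k$ and $Sol^*(g,K)$. It remains to prove termination and (11).

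*Each run in Step 2 stops.* Let $I$ be the set of earlier iterations at which a cut was retained. For $i\in I$, write

$$K_{i+1}=\{z\in K_i:g(y_i,z)\le s_i\},\qquad y_i\in K_i,\quad s_i>0.$$

Choose a closed ball $B$ containing $B[v_n,2R+1]$ and all these $y_i$. Put $\Delta_B=\operatorname{diam}(K\cap B)$ and

$$L_n=\prod_{i\in I}\max\Big\{1,\ \frac1{s_i}\sup_{z\in K\cap B}g(y_i,z)\Big\}.$$

This number is finite by (B3).

Suppose that (b) fails at index $k$. Then some $a\in K_n\cap B[v_n,R]$ satisfies $g(w_k,a)\le k^{-1/2}$. Apply Lemma 2 on $K_n\cap B$ with $\phi=d(v_n,\cdot)-R$ and $s=R$, so that $C'=D$. Then apply Lemma 5 on $K_i\cap B$ for each $i\in I$, in decreasing order. We obtain

$$\operatorname{Gap}_{K\cap B}(w_k)\le L_n\max\{1,\Delta_B/R\}\,\big(\operatorname{Gap}_D(w_k)+k^{-1/2}\big). \tag{12}$$

By Theorem 1, the right-hand side tends to zero as $k\to\infty$. Since $B[w_k,1]\subset B$, either (a) or (b) holds for all large $k$.

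*There are finitely many runs.* Test (b) cannot hold if $B[v_n,R]$ contains $w_k$ or a Minty solution. Under our hypothesis, one of these occurs for every sufficiently large $R$. The run with such an $R$ ends with (a).

*Proof of (11).* Let $R$ be the final radius, so that $d(x_n,v_n)\le2R$. If $R=2^{-n}$, we are done. Otherwise, $K_{n+1}$ was produced by a run with radius $R/2$ that ended with (b). Then $K_{n+1}$ does not meet $B[v_n,R/2]$, and so $R\le2\,d(v_n,K_{n+1})$. □

**Theorem 2.** *Let $K$ be a nonempty, closed and convex subset of an Hadamard space, let $g$ satisfy (B1)–(B4), and let $f:K\to K$ be a $\psi$-contraction. Suppose that $K$ is bounded or $Sol^*(g,K)\ne\emptyset$. Then the sequences $\{x_n\}$ and $\{v_n\}$ generated by Algorithm 1 converge to the same point $p\in Sol(g,K)$, and*

$$d^2(f(p),p)+d^2(p,q)\le d^2(f(p),q)\quad\forall\,q\in Sol^*(g,K). \tag{13}$$

*If $g$ is pseudomonotone and $Sol(g,K)\neq\emptyset$, then $Sol^*(g,K)\ne\emptyset$ automatically, and $p=P_{Sol(g,K)}f(p)$.*

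**Proof.** By Lemma 6 and the hypothesis, $\sup_nd(v_1,K_n)<\infty$. Lemma 1 gives $v_n\to p=P_{K_\infty}f(p)$. Since $p\in K_{n+1}$, inequality (11) shows that

$$d(x_n,v_n)\le\max\{2^{1-n},4\,d(v_n,p)\}\to0.$$

Hence $x_n\to p$.

Let $z\in K$ with $d(p,z)<1$. For large $n$, we have $z\in B[x_n,1]$, so test (a) gives $g(x_n,z)\ge-\epsilon_n$. By (B2), $g(p,z)\ge0=g(p,p)$. Thus $p$ is a local minimizer of the convex function $g(p,\cdot)$ on $K$, and hence a global one. This means that $p\in Sol(g,K)$.

Since $Sol^*(g,K)\subset K_\infty$, inequality (13) follows from (3). In the pseudomonotone case, $Sol(g,K)\subset Sol^*(g,K)$. Then (13) shows that $p$ is the point of $Sol(g,K)$ nearest to $f(p)$. □

**Remark 2.** For bounded $K$, the existence of a solution is a conclusion of Theorem 2. Its proof uses neither compactness nor a KKM lemma.

In the next theorem, a *subproblem* is a proximal step, a projection, or one of the tests (a) and (b).

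**Theorem 3.** *In the setting of Theorem 2, suppose that $\Delta=\operatorname{diam}K$ and $G=\max\{1,\sup_{K\times K}g\}$ are finite, and let $c$ be a constant as in (B4) for $K$. Let $b>2$ and $\epsilon_n=2^{-b^n}$. Then $\operatorname{Gap}_K(x_n)\le\max\{1,\Delta\}\,\epsilon_n$, and the first $n$ iterations of Algorithm 1 require*

$$O\big(\epsilon_n^{-2-3/(b-2)}\big)$$

*subproblems. The implied constant depends only on $\Delta$, $G$, $c$, $\lambda_0$ and $b$. At most $n=\log_b\log_2(1/\epsilon_n)$ cuts are retained.*

**Proof.** The gap bound follows from test (a) and the convexity of $g(x_n,\cdot)$.

In the proof of Lemma 6, take $B\supset K$. Then $\Delta_B=\Delta$, and $L_n$ does not depend on the run. Put

$$A=\max\{1,\Delta\}\,(1+4\Delta^2/\underline\lambda),\qquad t_n=A\,2^nL_n/\epsilon_n\ge1,\qquad N=\lceil t_n^2\rceil.$$

Consider any run at iteration $n$. By (9), some $k\in\{N+1,\dots,2N\}$ satisfies

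$$\operatorname{Gap}_D(w_k)\le\frac{4\Delta^2}{\underline\lambda\sqrt N}.$$

If (b) fails at this $k$, then (12) and $R\ge2^{-n}$ give $\operatorname{Gap}_K(w_k)\le\epsilon_n$, so (a) holds. Hence the run stops at an index $k\le2N\le4t_n^2$.

A cut retained at iteration $n$ therefore has level $s_n\ge1/(2t_n)$, and so $L_{n+1}\le2Gt_nL_n$. For $l_n=\log_2L_n$, this reads

$$l_1=0,\qquad l_{n+1}\le2l_n+b^n+n+\log_2(2AG).$$

Solving the recursion, we find

$$l_n\le\sum_{i=1}^{n-1}2^{n-1-i}\big(b^i+i+\log_2(2AG)\big)\le\frac{b^n}{b-2}+O(2^n).$$

Thus $\log_2t_n\le\big(1+\frac1{b-2}\big)b^n+O(2^n)$.

Iteration $n$ has at most $n+2+\log_2\max\{1,\Delta\}$ runs, and each run costs $O(t_n^2\log(2t_n))$ subproblems. The binary logarithm of the total cost of the first $n$ iterations is therefore at most

$$\Big(2+\frac2{b-2}\Big)b^n+O(2^n)\le\Big(2+\frac3{b-2}\Big)b^n+O(1),$$

where the last step uses $b>2$. □

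**Remark 3.** On a finite-dimensional Hadamard manifold, $G$ is finite whenever $K$ is bounded. Indeed, $K$ is then compact, and for any fixed $o\in K$ we have $g(x,z)\le g(x,o)+g(o,z)+2c\Delta^2$.

Theorem 3 bounds the gap at the scheduled tolerances and gives no rate for $d(x_n,p)$. For an arbitrary $\varepsilon<1/2$, the first $\epsilon_n\le\varepsilon$ exceeds $\varepsilon^b$, so the cost is still polynomial in $1/\varepsilon$. If only one approximate solution is wanted, Theorem 1 with $D=K$ gives a better bound.

## 4. Applications

### 4.1. An Application to Variational Inequality Problems

Let $K$ be a nonempty, closed and convex subset of a real Hilbert space $H$. Let $F:K\to H$ be $L$-Lipschitz, with $L>0$, and quasimonotone, that is,

$$\langle Fx,y-x\rangle>0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0.$$

For $g(x,y)=\langle Fx,y-x\rangle$, we have $\Lambda(x,y,z)=\langle Fx-Fy,z-y\rangle$. Hence (B1)–(B4) hold with $c=L/2$. The proximal step becomes $y^{j+1}=P_D(w_{k-1}-\lambda Fy^j)$.

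**Corollary 1.** *Suppose, in addition, that $K$ has finite diameter $\Delta$. Then Algorithm 1 converges in norm to a point $p\in K$ with $\langle Fp,y-p\rangle\ge0$ for all $y\in K$. Moreover, Procedure E with $D=K$ and $\lambda_0=1/(2L)$ satisfies*

$$\sum_{k=1}^\infty\|w_k-P_K(w_k-\lambda_0Fw_k)\|^2\le7\Delta^2.$$

**Proof.** The first assertion follows from Theorem 2. Since $\lambda_0=1/(4c)$, the step size is never halved. Put $v=P_K(w_k-\lambda_0Fw_k)$ and $t=\|w_k-v\|$. The characterization of the projection and (10) give

$$t^2\le-\lambda_0\,g(w_k,v)\le r_kt+e_k/2.$$

Hence $t^2\le r_k^2+e_k$. Now sum over $k$ and use Lemma 4. □

No Minty solution, weak continuity of $F$ or condition on the zeros of $F$ is required.

### 4.2. An Application to Quasiconvex Optimization Problems

Let $K$ be a nonempty, compact and convex subset of an Hadamard manifold $M$. Let $h:M\to\mathbb R$ be convex, and let $\sigma\in C^2(\mathbb R)$ be nondecreasing. The stationary points of the quasiconvex function $\sigma\circ h$ on $K$ are the solutions of (1) for

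$$g(x,y)=\sigma'(h(x))\,(h(y)-h(x)).$$

This bifunction is quasimonotone, but it need not be pseudomonotone if $\sigma'$ has zeros. The function $h$ is Lipschitz on $K$, and

$$\Lambda(x,y,z)=\big(\sigma'(h(x))-\sigma'(h(y))\big)\big(h(z)-h(y)\big).$$

Thus (B1)–(B4) hold. Every minimizer of $h$ on $K$ is a Minty solution. For $f\equiv u\in K$, Algorithm 1 therefore converges to a stationary point that is at least as close to $u$ as every such minimizer. For $\sigma(t)=t$, the limit is the minimizer nearest to $u$.

## 5. Examples

In both examples, $M=\mathbb R^2$ and $g(x,y)=\langle Fx,y-x\rangle$.

**Example 1** (a smooth problem with no Minty or weak Minty solution). Put $\nu(\theta)=(-\sin\theta,\cos\theta)$ and

$$\phi_y(\theta)=\langle y,\nu(\theta)\rangle-\sin3\theta.$$

Note that $\phi_y(\theta+\pi)=-\phi_y(\theta)$.

Let $\|y\|>4$, and let $\alpha$ be the polar angle of $y$. Then $\phi_y(\theta)=\|y\|\sin(\alpha-\theta)-\sin3\theta$ changes sign on $[\alpha-\pi/2,\alpha+\pi/2]$. At each zero in this interval, $\phi_y'\le3-\sqrt{15}<0$. So there is exactly one such zero $\theta(y)$, and it depends smoothly on $y$ modulo $2\pi$. It follows that $\phi_y(\theta)$ has the sign of $\sin(\theta(y)-\theta)$.

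Let $\chi$ be smooth, zero on $(-\infty,5]$ and positive on $(5,\infty)$. Set $K=B[0,6]$. Define $Fx=\chi(\|x\|)\,\nu(\theta(x))$ for $\|x\|>5$, and $Fx=0$ otherwise. For $\|x\|>5$,

$$g(x,y)=\chi(\|x\|)\,\phi_y(\theta(x)).$$

If both $\|x\|$ and $\|y\|$ exceed $5$, then $g(x,y)$ has the sign of $\sin(\theta(y)-\theta(x))$. Otherwise, one of $g(x,y)$ and $g(y,x)$ is zero. Hence $g$ is quasimonotone. Since $F$ is smooth, Corollary 1 applies.

Now take any $q\in\mathbb R^2$. The function $\phi_q$ is not identically zero, so it is positive at some $\theta$. Consider the points

$$x=t(\cos\theta,\sin\theta)+(\sin3\theta)\,\nu(\theta),\qquad t>0,\quad 5<\|x\|\le6.$$

They satisfy $\theta(x)=\theta$, and so $g(x,q)>0$. Thus $Sol^*(g,K)=\emptyset$. Moreover, $g(x,q)/\|Fx\|^2\to\infty$ as $\|x\|\downarrow5$. The weak Minty condition $\langle Fx,x-q\rangle\ge-\rho\|Fx\|^2$ of [13] therefore fails for every $q$ and $\rho$.

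**Example 2** (the method of [5] can diverge). Let $K=[0,4]\times[0,1]$ and $F(s,t)=(-a(t),0)$, where $a(0)=0$ and

$$a(t)=|t|\,(2+\sin\ln|t|)\qquad(t\ne0).$$

The field $F$ is Lipschitz. It is quasimonotone because it is a nonnegative multiple of a fixed vector. The point $(4,0)$ is a Minty solution.

Run Algorithm 1 of [5] with $f\equiv0$, $\psi(s)=s/2$ and $x_0=x_1=(0,1)$. In the notation of that paper, take $\beta_n=1/(n+1)$, $\theta_n=\delta_n=0$ and $\lambda_1=1$. Every hypothesis of [5, Theorem 1] holds, except that $g$ is only quasimonotone.

Write $x_n=(s_n,t_n)$. As long as $(s_n+a(t_n),t_n)\in K$, both proximal steps return this point and the step size stays equal to $1$. Then $x_{n+1}=\frac n{n+1}(s_n+a(t_n),t_n)$. By induction,

$$t_n=\frac1n,\qquad s_n=\frac1n\sum_{i=1}^{n-1}(2-\sin\ln i),\qquad 0\le s_n+a(t_n)\le3.$$

Comparing the sum with an integral gives

$$s_n=2-\tfrac12(\sin\ln n-\cos\ln n)+o(1).$$

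Hence these iterates do not converge. Our Algorithm 1 converges on this problem by Theorem 2.

## 6. Conclusions

We have extended the convergence theorem of Oyewole and Reich to quasimonotone bifunctions satisfying (B1)–(B4) in Hadamard spaces, when the feasible set is bounded or a Minty solution exists. On bounded sets, we also obtained complexity bounds that need no Minty solution. Two observations replace the usual Fejér argument: the lattice path estimate of Lemma 4, and the fact that relaxed cuts create no new solutions. The price is an inner loop and extra convex constraints in the subproblems. We have not tested the method numerically, and we do not know whether the logarithm in Theorem 1 can be removed.
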